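# Balanced Routing under Convex Criteria: Submodularity is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study open-loop routing to two G/G/1 queues with stationary inter-arrival times and stationary, integrable service times independent of the arrivals. The cost is the time average of $h(\mathbf EW^1_n,\mathbf EW^2_n)$, where $W^i_n$ is the workload of queue $i$ and $h$ is continuous, convex and increasing. Altman, Gaujal and Hordijk proved that a balanced policy is optimal when $h$ is linear. We show that a balanced policy is optimal for every such pair of queues if and only if $h$ is submodular, and in that case we give the exact optimal cost. For admission to one queue, every continuous convex increasing function of the expected workload is allowed. The main tool is a simultaneous majorization theorem: the shifts of a periodic integer sequence have one ordering in which they dominate the shifts of the balanced sequence of the same mean, for all convex decreasing filters of finite range at once.

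**Keywords** Multimodular functions, balanced sequences, majorization, submodularity, routing control.

## 1 Introduction

Balanced sequences solve many problems of queueing control without state information. Hajek [7] proved their optimality for admission to an exponential queue. Altman, Gaujal and Hordijk [1] extended his method to sequences of multimodular functions, which covers the G/G/1 queue [2] and several routing problems [3].

For routing to $K$ queues, Section 4 of [1] introduces the average of $h(f^1_n,\dots,f^K_n)$, where $f^i_n$ is the cost of queue $i$ at time $n$ and $h$ is convex and increasing. A lower bound is derived there for all such $h$. Optimality of balanced policies ([1], Theorem 4.2) is proved only for linear $h$. This leaves out criteria such as the larger of two expected workloads.

The obstacle is that a convex function of a multimodular function need not be multimodular. For example, $\psi(a_1+2a_2)$ is not multimodular for any strictly convex $\psi$. The known results for $\mathbf E\psi(W_n)$ therefore do not apply to $\psi(\mathbf EW_n)$.

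Nonlinear costs have been treated by other methods. Jenkinson [8, 9] showed that balanced orbits of the doubling map are least in the majorization order. Bousch [4] proved a convex domination theorem for periodic integer sequences and a cone of affine functionals, taken one at a time. Dance and Silander [5] obtained balanced optimal schedules for nonlinear costs in scalar Kalman filtering. These statements concern one scalar quantity, which does not suffice for routing. Under a balanced policy the two expected workloads are oppositely ordered, and for given marginals this is the *most* expensive coupling when $h$ is submodular.

The purpose of this paper is to determine how far Theorem 4.2 of [1] extends for two queues. We first construct an ordering of the shifts of a periodic integer sequence which gives majorization for all finite convex decreasing filters simultaneously (Theorem 2.1). This yields a multivariate domination inequality (Corollary 2.1). Its one-dimensional case should be credited to Bousch, and we claim no novelty for it.

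In the second part we pass from linear filters to multimodular costs. We assume that the benefit of sending a customer earlier is nonnegative and fades with time. For submodular $h$ we obtain a lower bound which balanced policies attain (Theorem 3.1). An example shows that the fading assumption cannot be omitted.

Finally, we verify this assumption for G/G/1 queues and prove the converse (Theorem 4.1). For each convex increasing $h$ that is not submodular, there are two queues for which sending customers alternately in pairs beats every balanced policy. With a prescribed routing rate, these queues have i.i.d. service times. With a free rate, the general construction uses stationary non-ergodic service times, and we give an i.i.d. example for $h=x^2+xy+y^2$. For $K\ge3$ we treat only separable $h$.

## 2 Majorization properties of balanced sequences

Throughout, "increasing" and "decreasing" are meant in the weak sense, and $\{z\}$ is the fractional part of $z$.

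**Definition 2.1.** *A* weight *is a decreasing sequence $w_1\ge w_2\ge\dots\ge0$ with finitely many nonzero terms. For integers $N\ge1$ and $A$, a* path of type $(N,A)$ *is a map $H:\mathbb Z\to\mathbb Z$ with $H_{n+N}=H_n+A$.*

Thus $a_n=H_n-H_{n-1}$ is a periodic integer sequence with mean $A/N$. Its entries may be negative. For a weight $w$, set
$$x_n(H)=\sum_{d\ge1}w_d(H_n-H_{n-d})=\sum_{r\ge0}V(r)a_{n-r},\qquad V(r)=\sum_{d>r}w_d .$$
The kernels $V$ so obtained are exactly the convex decreasing ones with finite support. For the balanced sequence with mean $A/N$, the values of this filter in decreasing order are
$$X_i=\sum_{d\ge1}w_d\Big\lceil\frac{dA-i}{N}\Big\rceil,\qquad i=0,\dots,N-1.$$
Since $\sum_{i=0}^{N-1}\lceil (dA-i)/N\rceil=dA$, we have
$$\sum_{n=1}^Nx_n(H)=\sum_{i=0}^{N-1}X_i. \tag{1}$$

### 2.1 A common ordering

**Theorem 2.1.** *For every path $H$ of type $(N,A)$, there is an ordering $n_0,\dots,n_{N-1}$ of the residues modulo $N$ such that, for every weight and every $j\le N$,*
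$$\sum_{i<j}x_{n_i}(H)\ \ge\ \sum_{i<j}X_i .$$

We use induction along the Euclidean algorithm, a standard device for balanced sequences. The difficulty is to make the sets $\{n_0,\dots,n_{j-1}\}$ both nested and independent of the weight. We achieve this by defining them through thresholds that are monotone in the path. Sums over periodic sets are taken over one period.

**Lemma 2.1.** *For each type $(N,A)$ and each $0<j<N$, there is a map $\Theta^j$ from the paths of that type to themselves with the following properties. Put $\Theta^0\equiv+\infty$, $\Theta^N\equiv-\infty$ and $I^j(H)=\{n:H_n\ge\Theta^j(H)_n\}$.*

- *(a) If $H\ge H'$ and $j\le j'$, then $\Theta^j(H)\ge\Theta^{j'}(H')$.*
- *(b) $I^j(H)$ has $j$ elements per period.*
- *(c) For every weight, $\sum_{n\in I^j(H)}x_n(H)\ge\sum_{i<j}X_i$.*

By (a), the sets $I^j(H)$ increase with $j$, so the lemma implies Theorem 2.1.

*Proof.* We use induction on $N$. For $j=0$ and $j=N$, (b) is clear and (c) follows from (1). For an integer $c$, adding $cn$ to $H_n$ and to the thresholds changes $A$ into $A+cN$. It adds $c\sum_d dw_d$ to every $x_n$ and every $X_i$. Hence we may assume $0\le A<N$.

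**Step 1: the case $A=0$.** This includes $N=1$. Let $\nu_n\in\{0,\dots,N-1\}$ be the residue of $n$. The numbers $NH_n+\nu_n$ are distinct over a period. Let $\lambda$ be the $j$th largest of them, and put $\Theta^j(H)_n=\lceil(\lambda-\nu_n)/N\rceil$. Then (a) and (b) hold. The set $I^j(H)$ carries the $j$ largest values of $H$, so $\sum_{n\in I^j(H)}(H_n-H_{n-d})\ge0$ for each $d$. As all $X_i$ vanish, (c) follows.

From now on $0<A<N$. Steps 2–4 treat $1\le j\le A$.

**Step 2: construction.** For a path $Y$ of type $(N,A)$, let
$$t_k=\min\{n:Y_n\ge k\}.$$
Then $-t$ has type $(A,-N)$, so the induction hypothesis applies to it. Define
$$\delta_k=-\Theta^j(-t)_k,\qquad \rho_n(Y)=\min\{k>Y_{n-1}:\delta_k\ge n\},$$
$$\Phi(Y)_n=\max\big(Y_{n-1},\ \min(H_n,\rho_n(Y))\big).$$
Note that $k\in I^j(-t)$ if and only if $t_k\le\delta_k$. When $j=A$, we have $\delta\equiv+\infty$ and $\rho_n(Y)=Y_{n-1}+1$. In all cases, $\rho(Y)$ and $\Phi(Y)$ are paths of type $(N,A)$.

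Raising $Y$ raises $-t$. By the induction hypothesis this lowers $\delta$, and so raises $\rho$. Lowering $j$ has the same effect on $\delta$ and $\rho$. Thus $\Phi$ is increasing in $Y$ and $H$, and decreasing in $j$.

Let $H^*_n=\max_{m\le n}H_m$. Since $\Phi(H^*)\le H^*$, the iterates of $\Phi$ starting from $H^*$ decrease. Suppose that a path $C$ of type $(N,A)$ satisfies
$$C\le H^*,\qquad C_n\le\max\big(C_{n-1},\min(H_n,C_{n-1}+1)\big)\quad\text{for all }n. \tag{2}$$
Then $C\le\Phi(C)$, so $C$ lies below all the iterates. The path $C_n=\lfloor nA/N\rfloor-c$ satisfies (2) for a large integer $c$. A path is determined by $N$ integers, so the iterates reach a fixed point. We denote it by $Y=Y^j(H)$ and set
$$\Theta^j(H)=\rho(Y).$$
The monotonicity of $\Phi$, $H^*$ and $\rho$ gives (a) for $j\le j'\le A$.

**Step 3: counting.** Write $I=I^j(H)$. The fixed point $Y$ is increasing in $n$, and $t_k=n$ exactly when $Y_{n-1}<k\le Y_n$.

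- If $n\in I$, then $Y_n=\rho_n(Y)\le H_n$. Among the $k$ with $t_k=n$, only $k=Y_n$ satisfies $\delta_k\ge n$.
- If $n\notin I$, then $H_n\le Y_n<\rho_n(Y)$. No $k$ with $t_k=n$ satisfies $\delta_k\ge n$.

Therefore $n\mapsto Y_n$ is a bijection from $I$ onto $I^j(-t)$ which respects periods. This proves (b).

**Step 4: the inequality.** The periodic sequence $Q=H-Y$ is nonnegative on $I$ and nonpositive elsewhere. Hence $\sum_{n\in I}Q_n\ge\sum_{n\in I}Q_{n-d}$ for all $d$, and
$$\sum_{n\in I}x_n(H)\ge\sum_{n\in I}x_n(Y). \tag{3}$$
Let $n\in I$ and $k=Y_n$. Then $Y_n-Y_{n-d}$ counts the $m\ge0$ with $t_k-t_{k-m}<d$. Thus
$$x_n(Y)=\sum_{m\ge0}V(t_k-t_{k-m}).$$

For $m\ge1$, put $r_m=\lfloor mN/A\rfloor$ and $w'_m=w_{r_m+1}$. The sequence $w'$ is again a weight. By convexity of $V$,
$$V(r)\ge V(r_m)-w'_m(r-r_m)\qquad(r\ge0), \tag{4}$$
with equality for $r\in\{r_m,r_m+1\}$. It follows that $x_n(Y)\ge\gamma+x'_k(-t)$, where $x'$ is the filter with weight $w'$ and
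$$\gamma=V(0)+\sum_{m\ge1}\big(V(r_m)+w'_mr_m\big).$$

Apply the induction hypothesis to $-t$ and $w'$. For $0\le i<A$ we have $\lfloor(mN+i)/A\rfloor\in\{r_m,r_m+1\}$. The equality case of (4) then gives
$$\sum_{n\in I}x_n(Y)\ \ge\ \sum_{i<j}\Big(\gamma-\sum_{m\ge1}w'_m\Big\lfloor\frac{mN+i}{A}\Big\rfloor\Big)
=\sum_{i<j}\ \sum_{m\ge0}V\Big(\Big\lfloor\frac{mN+i}{A}\Big\rfloor\Big).$$
The last inner sum equals $\sum_dw_d\,\#\{m\ge0:mN+i<dA\}=X_i$. Together with (3), this proves (c).

**Step 5: the case $A<j<N$.** The path $\bar H_n=n-H_n$ has type $(N,N-A)$, and Steps 2–4 apply to it with index $N-j$. Define
$$\Theta^j(H)_n=n+1-\Theta^{N-j}(\bar H)_n .$$
Then $I^j(H)$ is the complement of $I^{N-j}(\bar H)$. This gives (b), and the definition gives (a) for $A<j\le j'$.

With $\omega=\sum_d dw_d$, we have $x_n(\bar H)=\omega-x_n(H)$, and the balanced values for $\bar H$ are $\omega-X_{N-1-i}$. So (c) for $\bar H$ reads
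$$\sum_{n\notin I^j(H)}x_n(H)\le\sum_{i\ge j}X_i .$$
Subtracting this from (1) gives (c) for $H$.

**Step 6: joining the two ranges.** It remains to show $\Theta^A(H)\ge\Theta^j(H)$ for $A<j<N$. Let $C=Y^A(H)$. Then $\Theta^A(H)_n=C_{n-1}+1$ and
$$C_n=\operatorname{median}(C_{n-1},H_n,C_{n-1}+1).$$
The path $\bar C_n=n-C_n$ satisfies the same equation with $\bar H$ in place of $H$. It rises in every period, and it rises at time $n$ only to a value at most $\bar H_n$. Hence $\bar C\le\bar H^*$, and $\bar C$ satisfies (2) for $\bar H$. Therefore $Y^{N-j}(\bar H)\ge\bar C$, and
$$\Theta^{N-j}(\bar H)_n\ge\bar C_{n-1}+1=n-C_{n-1}.$$
This says that $\Theta^j(H)_n\le C_{n-1}+1$, as required. ∎

### 2.2 Convex supermodular functions

A function $\psi$ is *supermodular* if $\psi(z\vee z')+\psi(z\wedge z')\ge\psi(z)+\psi(z')$. It is *submodular* if the reverse inequality holds.

**Corollary 2.1.** *Let $H$ have type $(N,A)$ and put $p=A/N$. Let $x^1,\dots,x^r$ be the filters of weights $w^1,\dots,w^r$, and put $X^l(p,\varphi)=\sum_dw^l_d\lceil dp-\varphi\rceil$. If $\psi:\mathbb R^r\to\mathbb R$ is convex and supermodular, then*
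$$\frac1N\sum_{n=1}^N\psi\big(x^1_n(H),\dots,x^r_n(H)\big)\ \ge\ \int_0^1\psi\big(X^1(p,\varphi),\dots,X^r(p,\varphi)\big)\,d\varphi .$$

*Proof.* By convolution we may assume that $\psi$ is smooth. All its second derivatives are then nonnegative. On $[i/N,(i+1)/N)$, the argument of $\psi$ in the integral equals $Z_i=(X^1_i,\dots,X^r_i)$. This vector decreases with $i$, and hence so does $\partial_l\psi(Z_i)$. With the ordering of Theorem 2.1, convexity gives
$$\sum_i\big[\psi(x^1_{n_i},\dots,x^r_{n_i})-\psi(Z_i)\big]\ge\sum_l\sum_i\partial_l\psi(Z_i)\,(x^l_{n_i}-X^l_i).$$
For each $l$, the partial sums of $x^l_{n_i}-X^l_i$ are nonnegative and the total is zero. Summation by parts shows that the right side is nonnegative. ∎

The summation argument is classical; see Fan and Lorentz [6]. It needs the same ordering for all $l$.

## 3 The optimality of balanced policies for convex criteria

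Let $\mathcal F_k=\{-e_1,\ e_1-e_2,\ \dots,\ e_{k-1}-e_k,\ e_k\}$. A function $f$ on $\mathbb N^k$ is *multimodular* if
$$f(a+v)+f(a+v')\ge f(a)+f(a+v+v')$$
for distinct $v,v'\in\mathcal F_k$, whenever the four points lie in $\mathbb N^k$. An *atom* is a simplex whose vertices are reached from an integer point by adding the vectors of $\mathcal F_k$ successively, in some order.

We use the following known result ([7]; [1], Theorem 2.1 and Corollary 2.1). If $f$ is multimodular on $\mathbb N^k$, then its interpolation that is affine on each atom is convex on $\mathbb R^k_+$. In particular, the affine function which agrees with $f$ on the vertices of an atom in $\mathbb R^k_+$ lies below $f$ on $\mathbb N^k$.

We consider sequences of functions $f_k:\mathbb N^k\to\mathbb R_+$ under the following assumptions. The first two come from [1]. Assumption ⟨3⟩ of [1] is not needed.

- ⟨1⟩ $f_k$ is multimodular on $\mathbb N^k$.
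- ⟨2⟩ $f_k(a_1,\dots,a_k)\ge f_{k-1}(a_2,\dots,a_k)$.
- ⟨4⟩ If $v\in\mathcal F_k\setminus\{e_k\}$, if $a$ and $a+v$ are in $\{0,1\}^k$, and if $b\in\{0,1\}$, then
$$0\le f_{k+1}(a,b)-f_{k+1}(a+v,b)\le f_k(a)-f_k(a+v).$$

In ⟨4⟩, the vector $v$ moves a customer one slot earlier, or deletes a customer from the first slot. The resulting saving is nonnegative and does not grow with time.

A *policy* is a sequence $a$ in $\{0,1\}$, and $\bar a_n=1-a_n$. Let $f^1$ and $f^2$ be two such sequences of functions, and let $h:\mathbb R_+^2\to\mathbb R$ be continuous, convex and increasing. The cost is
$$g(a)=\limsup_{N\to\infty}g_N(a),\qquad g_N(a)=\frac1N\sum_{n=1}^Nh\big(f^1_n(a_1,\dots,a_n),f^2_n(\bar a_1,\dots,\bar a_n)\big).$$
The *balanced policy* with rate $p\in[0,1]$ and phase $\theta$ is $a^p_n(\theta)=\lfloor np+\theta\rfloor-\lfloor(n-1)p+\theta\rfloor$.

Let $S_d(u)$ be the sum of the last $d$ letters of a word $u$. For $\varphi\in[0,1)$, define $u^p_m(\varphi)\in\{0,1\}^m$ by
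$$S_d(u^p_m(\varphi))=\lceil dp-\varphi\rceil\qquad(d\le m).$$
We call these the *words of rate $p$*. The first $n$ letters of $a^p(\theta)$ form the word $u^p_n(\{np+\theta\})$.

The complement $\bar u^p_m(\varphi)$ is a word of rate $1-p$: it equals $u^{1-p}_m(1-\varphi-\varepsilon)$ for small $\varepsilon>0$. One may take $\varepsilon=0$ outside a finite set of $\varphi$.

The next lemma connects these costs with Section 2. For a word $a$ of length $M$, let
$$\hat f_M(a)=\frac1M\sum_{m=1}^Mf_m(a_{M-m+1},\dots,a_M).$$
Averaging over $m$ is what will make the coefficients decreasing.

**Lemma 3.1.** *Assume ⟨1⟩ and ⟨4⟩. For each $p\in[0,1]$ and each $M$, there are a constant $c$ and a weight $w$, vanishing beyond $M$, such that*
$$\hat f_M(a)\ge c+\sum_{d\le M}w_dS_d(a)\qquad\text{for all }a\in\{0,1\}^M,$$
*with equality for all words of rate $p$.*

*Proof.* Each word of rate $p$ and length $M$ occurs on an interval of phases, so it is also a word of every sufficiently close rate. We may therefore assume that $p$ is irrational.

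As $\varphi$ increases, $u^p_m(\varphi)$ changes at the $m$ distinct points $\{dp\}$, $1\le d\le m$. At $\{dp\}$, the sum $S_d$ drops by one and the other sums are unchanged. The word thus changes by $e_{m-d}-e_{m-d+1}$ if $d<m$, and by $-e_1$ if $d=m$. Hence the words of rate $p$ and length $m$ are the vertices of an atom.

Let $w^m_d$ be the drop of $f_m(u^p_m(\cdot))$ at $\{dp\}$. By ⟨1⟩, there is a constant $c_m$ with
$$f_m\ge c_m+\sum_{d\le m}w^m_dS_d,$$
and equality holds on these words.

Deleting the last letter of $u^p_{m+1}(\varphi)$ gives $u^p_m(\{\varphi-p\})$. For $d\ge1$, that last letter does not change at $\{(d+1)p\}$. So ⟨4⟩ gives
$$0\le w^{m+1}_{d+1}\le w^m_d\qquad(1\le d\le m). \tag{5}$$
Now average the affine bounds over $m\le M$. The coefficients $w_d=\frac1M\sum_{m=d}^Mw^m_d$ are nonnegative and decreasing by (5). ∎

**Lemma 3.2.** *Assume ⟨1⟩, ⟨2⟩ and ⟨4⟩. The limit $F^p(\varphi)=\lim_mf_m(u^p_m(\varphi))\in[0,\infty]$ exists. It is decreasing in $\varphi$ and increasing in $p$. If $F^p$ is integrable, then it is bounded.*

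*Proof.* Put $F_m(\varphi)=f_m(u^p_m(\varphi))$. By ⟨2⟩, $F_m$ increases with $m$, and $\hat f_M(u^p_M(\varphi))$ increases to the same limit. Both monotonicity statements follow from Lemma 3.1, since $w\ge0$.

If $p=A/N$, then $F^p$ is constant on each interval $[i/N,(i+1)/N)$, and the last claim is clear. Let $p$ be irrational. If $\{dp\}\le p/2$, then $d\ge2$ and $\{(d-1)p\}\in(1-p,1-p/2]$. Summing (5) over these $d$ gives
$$F_{m+1}(0)-F_{m+1}(p/2)\le F_m(1-p)-F_m(1-p/2).$$
Hence $F^p(0)\le F^p(p/2)+F^p(1-p)$. The right side is finite when the decreasing function $F^p$ is integrable. ∎

For the pair $f^1,f^2$, define
$$F(\varphi)=\lim_mf^1_m(u^p_m(\varphi)),\qquad G(\varphi)=\lim_mf^2_m(\bar u^p_m(\varphi)),$$
$$J(p)=\int_0^1h(F(\varphi),G(\varphi))\,d\varphi, \tag{6}$$
where $h$ is extended to infinite arguments by monotone limits.

### 3.1 Upper bounds

**Lemma 3.3.** *If $f^1$ and $f^2$ satisfy ⟨1⟩, ⟨2⟩ and ⟨4⟩, then $g(a^p(\theta))\le J(p)$ for all $p$ and $\theta$.*

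*Proof.* Assume $J(p)<\infty$. If $h(\cdot,0)$ is constant, then $h$ does not depend on its first variable. To see this, let $\lambda\downarrow0$ in
$$h(x,y)\le\lambda h(x/\lambda,0)+(1-\lambda)h(0,y/(1-\lambda)).$$
In that case we replace $f^1$ by $0$. Otherwise $h(x,0)$ grows at least linearly, so $F$ is integrable, and it is bounded by Lemma 3.2. The same argument, with $f^2$ at rate $1-p$, applies to $G$.

Now $F$ and $G$ are bounded and monotone, so $h(F,G)$ is Riemann integrable. By ⟨2⟩, the cost at time $n$ is at most the value of $h(F,G)$ at $\{np+\theta\}$. For irrational $p$, Weyl's equidistribution theorem concludes. For $p=A/N$ in lowest terms, $h(F,G)$ is constant on each $[i/N,(i+1)/N)$, and the phases visit each of these intervals once per period. ∎

### 3.2 Lower bounds

**Lemma 3.4.** *Let $f^1$ and $f^2$ satisfy ⟨1⟩, ⟨2⟩ and ⟨4⟩, and assume in addition that $h$ is submodular. If $p_N=\frac1N\sum_{n\le N}a_n$ tends to $p$ along a subsequence, then $\liminf g_N(a)\ge J(p)$ along that subsequence.*

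*Proof.* Fix $M$. Apply Lemma 3.1 to $f^1$ at rate $p$ and to $f^2$ at rate $1-p$. Let $x^1_n$ and $x^2_n$ be the two resulting filters, both applied to $a$. By ⟨2⟩ and the identity $S_d(\bar a)=d-S_d(a)$, there are constants $c_1,c_2$ such that, for $n\ge M$,
$$f^1_n(a)\ge c_1+x^1_n,\qquad f^2_n(\bar a)\ge c_2-x^2_n .$$
The cost at time $n$ is therefore at least $\psi(x^1_n,x^2_n)$, where
$$\psi(\xi,\eta)=h\big((c_1+\xi)^+,(c_2-\eta)^+\big).$$
The function $\psi$ is convex because $h$ is convex and increasing. It is supermodular because $h$ is submodular and exactly one variable has been reversed.

Repeat $a_1,\dots,a_N$ periodically. This leaves $x^1_n$ and $x^2_n$ unchanged for $M\le n\le N$. Corollary 2.1 gives
$$g_N(a)\ge\int_0^1\psi\big(X^1(p_N,\varphi),X^2(p_N,\varphi)\big)\,d\varphi-O(1/N).$$
By bounded convergence, we may replace $p_N$ by $p$ in the limit. By the equality case of Lemma 3.1, the limiting integral is
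$$\int_0^1h\big(\hat f^1_M(u^p_M(\varphi)),\hat f^2_M(\bar u^p_M(\varphi))\big)\,d\varphi .$$
This increases to $J(p)$ as $M\to\infty$. ∎

### 3.3 Optimality

**Theorem 3.1.** *Let $f^1$ and $f^2$ satisfy ⟨1⟩, ⟨2⟩ and ⟨4⟩. Let $h$ be continuous, convex, increasing and submodular on $\mathbb R^2_+$.*

*(i) For all $p$ and $\theta$, the policy $a^p(\theta)$ has cost $J(p)$ and is optimal among the policies with asymptotic rate $p$.*

*(ii) The function $J$ has a minimizer $p^*$, and $a^{p^*}(\theta)$ is optimal among all policies.*

*Proof.* Part (i) combines Lemmas 3.3 and 3.4. The function $J$ is the increasing limit of the continuous functions
$$p\mapsto\int_0^1h\big(f^1_m(u^p_m(\varphi)),f^2_m(\bar u^p_m(\varphi))\big)\,d\varphi .$$
It is therefore lower semicontinuous and attains its minimum on $[0,1]$. For any policy, $p_N$ has a limit point $p$, and Lemma 3.4 gives $g(a)\ge J(p)\ge J(p^*)$. ∎

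The lower bound in Theorem 4.1 of [1] evaluates $h$ at the average costs, that is, it minimizes $h(\int F,\int G)$. Formula (6) shows that its only loss here is that of Jensen's inequality.

For one sequence $f$ and a function $\psi$ of one variable, write $J_{f,\psi}(p)=\int_0^1\psi(F^p(\varphi))\,d\varphi$.

**Corollary 3.1.** *Let $f,f^1,\dots,f^K$ satisfy ⟨1⟩, ⟨2⟩ and ⟨4⟩, and let $\psi,\psi_1,\dots,\psi_K$ be continuous, convex and increasing on $\mathbb R_+$.*

*(i) Among the binary sequences with $\limsup p_N\ge p$, the sequence $a^p(\theta)$ minimizes the average of $\psi(f_n)$.*

*(ii) For routing to $K$ queues with $h(z)=\sum_i\psi_i(z_i)$, every policy costs at least*
$$\min\Big\{\sum_iJ_{f^i,\psi_i}(p_i):\ p_i\ge0,\ \sum_ip_i=1\Big\}.$$
*If some routing policy gives each queue a balanced sequence, with rates attaining this minimum, then that policy is optimal.*

*Proof.* Apply Lemmas 3.3 and 3.4 to functions of the first variable alone. For (i), use that $J_{f,\psi}$ is increasing, by Lemma 3.2. For (ii), choose a subsequence along which all $K$ empirical rates converge, and add the $K$ bounds. ∎

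**Counter-example 3.1.** *(The fading assumption cannot be omitted.)* Let $f_n(a)=2a_n+a_{n-1}+a_{n-2}$, with $a_j=0$ for $j\le0$. These functions are linear and increasing. They satisfy all the hypotheses of Theorem 3.1 of [1], and also the left inequality of ⟨4⟩. Over four steps, the balanced sequence $(10)^\infty$ gives the values $3,1,3,1$, while $(1100)^\infty$ gives $2,3,2,1$. The second sequence has the same rate, and a smaller cost for every strictly convex $\psi$.

## 4 Application to queues

### 4.1 The G/G/1 queue

Customers arrive at times $T_1\le T_2\le\cdots$, with stationary inter-arrival times. Each queue starts empty. It has a stationary sequence of service times with finite mean, independent of the arrivals. As in [1], the $k$th customer sent to a queue receives the $k$th service time of that queue. Let $W_n$ be the workload just after the $n$th decision, and let $f_n=\mathbf EW_n$.

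**Lemma 4.1.** *The functions $f_n=\mathbf EW_n$ satisfy ⟨1⟩, ⟨2⟩ and ⟨4⟩.*

*Proof.* Properties ⟨1⟩ and ⟨2⟩ are part of Theorem 5.1 of [1], proved in [2]. For ⟨4⟩ we couple the systems driven by $a$ and by $a+v$.

If $v=-e_1$, stationarity allows the remaining customers to keep their service times. The second system then has the smaller workload at time $T_1$.

If $v=e_{i-1}-e_i$, all customers keep their service times. Let $\sigma$ be the service time of the customer that is moved, $W$ the workload just before slot $i-1$, and $\tau=T_i-T_{i-1}$. After slot $i$, the two workloads satisfy
$$(W-\tau)^++\sigma\ \ge\ (W+\sigma-\tau)^+ .$$

In both cases, the two workloads then pass through the same maps $W\mapsto(W-\tau')^++\sigma'$. These maps are increasing and 1-Lipschitz. The difference of the workloads therefore stays nonnegative and decreases. Taking expectations gives ⟨4⟩. ∎

By Corollary 3.1, balanced admission thus minimizes the average of $\psi(\mathbf EW_n)$ under a lower bound on the admission rate, for every continuous convex increasing $\psi$.

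### 4.2 The criteria for which balanced routing is optimal

**Theorem 4.1.** *Let $h:\mathbb R^2_+\to\mathbb R$ be continuous, convex and increasing, and let $g$ be the average of $h(\mathbf EW^1_n,\mathbf EW^2_n)$. The following statements are equivalent.*

*(i) $h$ is submodular.*

*(ii) For every pair of queues as in Section 4.1, some balanced policy minimizes $g$ over all policies.*

*(iii) For every pair of queues with deterministic arrivals and bounded i.i.d. service times, the alternating policy minimizes $g$ over the policies with rate $1/2$.*

Condition (i) holds for separable functions and for $\psi(\max(x,y))$ with $\psi$ convex and increasing. It also holds for every increasing norm. Indeed, such a norm has the form $yk(x/y)$ with $k$ convex, and its right derivative in $x$ is $k'_+(x/y)$, which decreases in $y$. Condition (i) fails for $(x+y)^2$.

The examples rest on a light-traffic estimate, proved in Appendix A.

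**Lemma 4.2.** *Let $V(r)=\sum_{s=1}^Lc_s(s-r)^+$ with $c_s\ge0$. Let the inter-arrival time be a constant $\tau$. Let the service times be i.i.d., equal to $s\tau$ with probability $c_s/\tau$, and to $0$ otherwise. As $\tau\to\infty$, uniformly in $n$ and in the binary sequence $a$,*
$$\mathbf EW_n=\sum_{0\le r<n}V(r)a_{n-r}+O(1/\tau).$$

*Proof of Theorem 4.1.* By Theorem 3.1 and Lemma 4.1, (i) implies (ii) and (iii). Suppose now that $h$ is not submodular.

We claim that there are $x,y,\alpha,\beta>0$ with
$$\Delta:=h(x+2\alpha,y)+h(x+\alpha,y+\beta)-h(x+3\alpha,y)-h(x,y+\beta)>0. \tag{7}$$
Otherwise, fix $\gamma>0$, take $\alpha=\gamma/m$, and sum the inequalities $\Delta\le0$ at $x,x+\alpha,\dots,x+(m-1)\alpha$. This gives
$$h(x+\gamma,y+\beta)-h(x,y+\beta)\le h(x+\gamma+2\alpha,y)-h(x+2\alpha,y).$$
Letting $m\to\infty$ shows that $h$ is submodular on the open quadrant, and hence on $\mathbb R^2_+$ by continuity. This contradiction proves the claim.

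Put $R_L(r)=4(L-r)^+/(L(L+1))$. If all sums of $d$ consecutive letters of $a$ are within a fixed constant of $dp$, then for $n\ge L$,
$$\sum_rR_L(r)a_{n-r}=\frac4{L(L+1)}\sum_{d=1}^LS_d(a_1,\dots,a_n)=2p+O(1/L).$$
Use Lemma 4.2 to build two queues with kernels
$$V^1(r)=\alpha(2-r)^++xR_L(r),\qquad V^2(r)=\beta(1-r)^++yR_L(r).$$
For such policies, and up to errors that are uniformly small when first $L$ and then $\tau$ are large,
$$\mathbf EW^1_n\approx 2px+\alpha(2a_n+a_{n-1}),\qquad \mathbf EW^2_n\approx2(1-p)y+\beta(1-a_n). \tag{8}$$

Under $(10)^\infty$, the right sides of (8) alternate between $(x+2\alpha,y)$ and $(x+\alpha,y+\beta)$. Under $(1100)^\infty$, they run through these two points, $(x+3\alpha,y)$ and $(x,y+\beta)$. Hence
$$g((10)^\infty)-g((1100)^\infty)$$
can be made arbitrarily close to $\Delta/4>0$. Fix $L$ and $\tau$ for which it is positive. Then (iii) fails.

To refute (ii), modify each service sequence as follows. With probability $\eta$, decided once at the start, all its terms equal $2\tau$. Otherwise it is left unchanged. The new sequences are stationary.

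With constant service time $2\tau$, the workloads under $(10)^\infty$, $(01)^\infty$ and $(1100)^\infty$ are at most $3\tau$. For small $\eta>0$, the last policy therefore has finite cost and still beats the first two. These two are the only balanced policies with rate $1/2$.

A balanced policy with any other rate overloads one of the queues with probability at least $\eta$, so one expected workload tends to infinity. Since $h$ is not submodular, it depends on both variables. As in the proof of Lemma 3.3, it then tends to infinity with either of them. Such a policy has infinite cost, and (ii) fails. ∎

The last step used non-ergodic service times to fix the rate. The following example has a free rate and i.i.d. service times.

**Counter-example 4.1.** Let $h(x,y)=x^2+xy+y^2$. Take the i.i.d. queues above with $x=y=1$, $\alpha=10^{-3}$ and $\beta=10^{-2}$. Let $g_0$ be the cost computed from the right sides of (8). Consider the balanced policies, and the policies obtained from them by writing each letter twice. On this family, $|g-g_0|$ is uniformly small when first $L$ and then $\tau$ are large.

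If $p\notin[1/4,3/4]$, then
$$g_0(a^p(\theta))\ge h(2p,2-2p)=3+(2p-1)^2\ge13/4,$$
whereas the alternating policy has $g_0\le h(1.01,1.01)<3.1$.

If $p\in[1/4,3/4]$, each of the factors $01$ and $10$ has frequency $\mu=\min(p,1-p)\ge1/4$ in $a^p(\theta)$. Doubling the letters keeps the rate and halves these frequencies. For this $h$, the quantity in (7) is $\Delta=\alpha(\beta-4\alpha)>0$ at every base point. So doubling lowers $g_0$ by $\mu\Delta/2\ge\Delta/8$.

Thus, for suitable $L$ and $\tau$, no balanced policy is optimal for these two D/GI/1 queues.

## Appendix A: proof of Lemma 4.2

Let $\tau\xi_m$ be the work brought to the queue in slot $m$, with $\xi_m=0$ for $m\le0$. The $\xi_m$ are independent and take values in $\{0,\dots,L\}$. Each is nonzero with probability at most $\varepsilon=\sum_sc_s/\tau$. By Lindley's recursion,
$$W_n/\tau=\max_{r\ge0}(\xi_n+\dots+\xi_{n-r}-r).$$
Put $U_n=\sum_{r\ge0}(\xi_{n-r}-r)^+$, so that $\tau\,\mathbf EU_n=\sum_{r<n}V(r)a_{n-r}$.

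Let $E_k$ be the event that at least $k$ of the last $kL$ variables are nonzero. Then
$$\mathbf P(E_k)\le\binom{kL}{k}\varepsilon^k\le(eL\varepsilon)^k .$$
Let $\kappa$ be the largest $k\ge0$ for which $E_k$ holds.

If a positive term in the maximum contains $k$ nonzero variables, then $r<kL$, so $k\le\kappa$. Likewise, at most $\kappa$ of the last $L$ variables are nonzero. Hence both $W_n/\tau$ and $U_n$ lie in $[0,\kappa L]$. When $\kappa\le1$, both equal $\max_r(\xi_{n-r}-r)^+$. Therefore
$$|\mathbf EW_n-\tau\,\mathbf EU_n|\le\tau\sum_{k\ge2}kL(eL\varepsilon)^k=O(1/\tau).\qquad∎$$
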